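# Time-Bounded Verification for Timed Automata with Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaas proved that inclusion of a one-counter net in a one-clock timed automaton is undecidable, whereas inclusion of a timed automaton in a one-clock timed counter net is decidable. We determine how far these results can be strengthened for finite timed words whose timestamps lie below a horizon $T$, given in unary. Inclusion of timed counter nets in timed automata is then Ackermann-complete. The lower bound holds for a fixed one-counter net against two-clock specifications, and for a fixed two-counter net against one-clock specifications. One counter against a one-clock specification is only PSPACE-complete, even with zero tests. Finally, universality of two-clock timed one-counter nets is undecidable already for $T=2$.

## 1. Introduction

The timed automata of Alur and Dill [2] can describe both a real-time system $\mathcal A$ and its specification $\mathcal B$. Verification then means deciding whether $L(\mathcal A)\subseteq L(\mathcal B)$. This problem is undecidable [2], but over finite words two well-known restrictions make it decidable. One may allow $\mathcal B$ only a single clock [10]. Alternatively, one may allow any number of clocks and consider only behaviours within a bounded time horizon [9].

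Quaas [11] investigated whether the first restriction still helps in the presence of unbounded counters. If $\mathcal A$ has a counter, inclusion in a one-clock timed automaton is undecidable, even if $\mathcal A$ has neither clocks nor zero tests. If instead the one-clock specification has counters without zero tests, inclusion is decidable. Her reduction needs unbounded time, and her algorithm needs a single clock. This raises two questions. Does the undecidability result already hold over bounded time? And does a time bound allow more clocks in the decidability result, as it does without counters?

In this paper we answer both questions negatively and identify the lower bounds that do hold. Over a horizon given in unary, the undecidable problems of [11] fall into PSPACE. With a second clock in the specification, or a second counter in the net, inclusion becomes Ackermann-complete. For specifications with two clocks and a counter, even universality is undecidable within two time units.

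The closest earlier work on the Ackermann bounds is untimed. Almagor, Cadilhac and Yeshurun [1] proved that emptiness of sweeping two-way one-counter nets is Ackermann-complete. The connection between vector addition systems and a single counter that rereads its input is theirs, and we carry it over to timed inclusion. A one-clock specification, however, can only enforce rereading *with insertion errors*. Our main new argument shows that in this situation one counter always admits short witnesses (Lemma 5.4).

We also borrow the following techniques: matching events at unit distance [2], excluding insertions by counting [11], forcing several zeros with one weighted sum [5], processing all time units in parallel [9], tables for cycle-bounded channel machines [3], and cutting hills in one-counter runs [13].

## 2. Timed Automata with Counters over Bounded Time

A *timed word* over $\Sigma$ is a non-empty sequence $(a_1,t_1)\cdots(a_n,t_n)$ with $a_i\in\Sigma$ and real timestamps $0\le t_1\le\dots\le t_n$. Its *untiming* is $a_1\cdots a_n$. We write $u\sqsubseteq v$ if the word $u$ is a scattered subword of $v$.

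A *timed counter automaton* of dimension $d$ has finitely many locations, some initial and some accepting, finitely many clocks, and $d$ counters over $\mathbb N$. Each edge carries:

- a letter;
- a guard, which is a conjunction of constraints $x\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$;
- a set of clocks to reset;
- an update in $\{-1,0,1\}^d$, or a zero test of one counter.

Clocks and counters start at zero. An edge is blocked if it would make a counter negative. Acceptance is by location.

A *timed counter net* has no zero tests, and a *timed automaton* has dimension $0$. A one-counter automaton is *visibly* if its alphabet is partitioned into call letters, whose edges increment, return letters, whose edges decrement or test for zero, and internal letters, whose edges do neither. These are the models of [11].

A *horizon* is an integer $T\ge1$, **always given in unary**. Let $L_T(\mathcal A)$ be the set of words accepted by $\mathcal A$ whose timestamps are all smaller than $T$. *Time-bounded inclusion* asks, given $\mathcal A$, $\mathcal B$ and $T$, whether $L_T(\mathcal A)\subseteq L(\mathcal B)$. *Time-bounded universality* asks whether $\mathcal B$ accepts every word with timestamps below $T$. The events with timestamps in $[i-1,i)$ form *row* $i$ of a word.

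We use the fast-growing complexity classes $\mathbf F_k$ of [12]. Ackermann-completeness means completeness for $\mathbf F_\omega$ under primitive recursive reductions.

## 3. Main Results

Our first result concerns systems without zero tests.

**Theorem 3.1.** *Time-bounded inclusion of a timed counter net $\mathcal A$ in a timed automaton $\mathcal B$ is Ackermann-complete. It is Ackermann-hard in each of the following cases, with $\mathcal A$ deterministic, clock-free and having one location:*

- *(a) $\mathcal A$ is a fixed visibly one-counter net and $\mathcal B$ has two clocks;*
- *(b) $\mathcal A$ is a fixed two-counter net and $\mathcal B$ has one clock;*
- *(c) $T=2$, $\mathcal B$ has one clock, and the dimension of $\mathcal A$ is unrestricted.*

*For every $k\ge3$, cases (a) and (b) are $\mathbf F_k$-hard for the fixed horizon $T=2k+5$. If both the horizon and the dimension are fixed, the problem is primitive recursive.*

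Theorem 3.1 of [11] needs only one counter and one clock. Over bounded time, cases (a) and (b) cannot be combined in this way.

**Theorem 3.2.** *Time-bounded inclusion is PSPACE-complete if $\mathcal A$ is a timed one-counter automaton, with zero tests and any number of clocks, and $\mathcal B$ is a one-clock timed automaton. If inclusion fails, some counterexample has at most exponentially many events.*

In all remaining cases, zero tests lead to undecidability.

**Theorem 3.3.** *Time-bounded inclusion in a timed automaton $\mathcal B$ is undecidable for $T=2$ and a fixed deterministic clock-free $\mathcal A$ in each of the following cases:*

- *(a) $\mathcal A$ is a visibly one-counter automaton and $\mathcal B$ has two clocks;*
- *(b) $\mathcal A$ has two counters, only one of which is tested for zero, and $\mathcal B$ has one clock.*

This gives the following classification for specifications without counters. Without a horizon, every entry is undecidable by [11, Theorem 3.1].

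| Counters of $\mathcal A$ | One clock in $\mathcal B$ | Two or more clocks in $\mathcal B$ |
|---|---|---|
| one, without zero tests | PSPACE-complete | Ackermann-complete |
| one, with zero tests | PSPACE-complete | undecidable |
| two or more, without zero tests | Ackermann-complete | Ackermann-complete |
| two or more, one of them tested | undecidable | undecidable |

Model checking one-counter nets against Metric Temporal Logic (MTL) is also undecidable [11]. Over bounded time, the second counter again makes the difference.

**Corollary 3.4.** *Time-bounded model checking against MTL, with future modalities and pointwise semantics, is in PSPACE for timed one-counter automata. It is Ackermann-complete for timed counter nets, even for clock-free nets of dimension two.*

Finally, we put the counter into the specification. With one clock and unbounded time, universality is undecidable for visibly one-counter automata and decidable for counter nets [11, Theorem 3.4 and Corollary 3.3].

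**Theorem 3.5.** *Time-bounded universality is*

- *(a) PSPACE-complete for one-clock timed visibly one-counter automata;*
- *(b) undecidable for two-clock timed one-counter nets, even for $T=2$.*

Section 4 proves the lower bounds of Theorem 3.1, and Theorem 3.3. Section 5 proves the upper bounds for inclusion and Corollary 3.4. Section 6 proves Theorem 3.5.

## 4. Hardness Results

### 4.1 Vector Addition Systems

A *vector addition system with states* (VASS) of dimension $d$ is a finite directed multigraph with distinguished vertices $p$ and $q$. Each edge increments or decrements one of $d$ counters by one; other updates can be split into such steps. A *zero run* is a path from $p$ to $q$ that starts and ends with all counters zero and keeps them non-negative.

Deciding whether a zero run exists is Ackermann-hard [5, 6], and $\mathbf F_k$-hard in dimension $2k+3$ for $k\ge 3$ [4]. The problem belongs to $\mathbf F_\omega$ and is primitive recursive in every fixed dimension [7].

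### 4.2 Encoding Copies of a Path

Fix a horizon $T$ and a finite directed multigraph with vertices $p,q$ and edges numbered $1,2,\dots$. Let $h_1,\dots,h_T$ map edges to words that do not contain the letters $\#,\bullet,\circ$. The *block* for edge $z$ in row $i$ is
$$b_i(z)=\bullet\,\circ^z\,h_i(z).$$
We extend $b_i$ to sequences of edges by concatenation.

A timed word with timestamps below $T$ is a *layout* of the edge sequences $(\pi_1,\dots,\pi_T)$ if the following hold.

1. Its timestamps are strictly increasing.
2. Its untiming is $\#\,b_1(\pi_1)\,\#\,b_2(\pi_2)\cdots\#\,b_T(\pi_T)$, and $\pi_1$ is a path from $p$ to $q$.
3. The $i$-th $\#$ has timestamp $i-1$.
4. If a block for $z$ starts at time $t<T-1$, then a block for $z$ starts at time $t+1$.

The layout is *exact* if it also satisfies:

5. If a block starts at time $t>1$, then a block starts at time $t-1$.

In every layout, $\pi_1\sqsubseteq\dots\sqsubseteq\pi_T$. In an exact layout, all these sequences are equal. Conversely, every path $\pi$ from $p$ to $q$ gives an exact layout of $(\pi,\dots,\pi)$: start the $k$-th block of row $i$ at time $i-1+k/(|\pi|+1)$, and place its other letters shortly afterwards.

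**Lemma 4.1.** *One can construct in polynomial time a one-clock timed automaton $\mathcal B_1$ and a two-clock timed automaton $\mathcal B_2$ such that, among the words with timestamps below $T$, $\mathcal B_1$ rejects precisely the layouts and $\mathcal B_2$ rejects precisely the exact layouts.*

*Proof.* We take a union of automata, each detecting the violation of one condition. They share their clocks.

For (1), guess two consecutive events with delay zero. For (2), complement a deterministic finite automaton of polynomial size. For (3), count the letters $\#$ and use a clock that is never reset. The remaining automata need only be correct on words satisfying (1)–(3).

For (4), guess a block in a row $i<T$, reset the clock at its $\bullet$, and store its edge $z$. Accept unless a block for $z$ starts when the clock equals $1$. After the guess, this check is deterministic. This completes $\mathcal B_1$.

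Call $\#$ and $\bullet$ *marks*. A block starting at $t$ violates (5) precisely if $t-1$ lies strictly between two consecutive marks. So the additional component of $\mathcal B_2$ resets $x$ at some mark, resets $y$ at the next mark, and accepts on a later $\bullet$ with $x>1$ and $y<1$. ∎

### 4.3 The Reduction

Let $\mathcal D_n$ be the clock-free net of dimension $n$ with a single location, which is initial and accepting. The letters $+_j$ and $-_j$ increment and decrement counter $j$. The letters $\#,\bullet,\circ$ leave the counters unchanged.

*Proof of the lower bounds in Theorem 3.1.* We apply Section 4.2 to a VASS of dimension $d$.

**(a)** Put $T=d+2$ and $w_j=d-j+2$. For each edge $z$, define the following values; all other $h_i(z)$ are empty.

- If $z$ increments counter $j$, then $h_j(z)=+_1$ and $h_{d+2}(z)=(-_1)^{w_j}$.
- If $z$ decrements counter $j$, then $h_j(z)=-_1$ and $h_{d+1}(z)=(+_1)^{w_j}$.

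We claim that $\mathcal D_1$ accepts a layout of $(\pi,\dots,\pi)$ if and only if $\pi$ is a zero run.

Let $e_j$ be the total effect of $\pi$ on counter $j$. The effect of the first $i\le d$ rows on the counter of $\mathcal D_1$ is $s_i=e_1+\dots+e_i$. The effect of the whole word is
$$s_d-\sum_{j=1}^d w_je_j=-\sum_{j=1}^d(d-j+1)e_j=-(s_1+\dots+s_d).$$
If $\mathcal D_1$ accepts, this number and all $s_i$ are non-negative. Hence all $s_i$ are zero. Each row $i\le d$ therefore starts and ends at zero, and it reproduces the values of counter $i$ along $\pi$. So $\pi$ is a zero run.

Conversely, let $\pi$ be a zero run. Each of the first $d$ rows leads from zero to zero without blocking. The counter then only rises in row $d+1$ and only falls in row $d+2$, where it ends at zero. This proves the claim.

By Lemma 4.1, a zero run exists if and only if $L_T(\mathcal D_1)\not\subseteq L(\mathcal B_2)$.

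**(b)** In the construction for (a), append $+_2$ to every $h_1(z)$ and $-_2$ to every $h_T(z)$. If $\mathcal D_2$ accepts a layout, then $|\pi_T|\le|\pi_1|$. Together with $\pi_1\sqsubseteq\dots\sqsubseteq\pi_T$, this makes all $\pi_i$ equal. When they are equal, the second counter never blocks. By the claim, a zero run exists if and only if $L_T(\mathcal D_2)\not\subseteq L(\mathcal B_1)$.

In both cases, $d=2k+3$ gives $\mathbf F_k$-hardness for $T=2k+5$.

**(c)** Put $T=2$ and use $\mathcal D_{d+1}$ and $\mathcal B_1$, with the following maps.

- If $z$ increments counter $j$, then $h_1(z)=+_j$ and $h_2(z)=-_{d+1}$.
- If $z$ decrements counter $j$, then $h_1(z)=-_j\,+_{d+1}$ and $h_2(z)$ is empty.

In an accepted layout, $\pi_1$ keeps all counters non-negative. It has at most as many increments as $\pi_2$. Because of counter $d+1$, the increments of $\pi_2$ are at most as many as the decrements of $\pi_1$. Thus $\pi_1$ ends with all counters zero. Conversely, a layout of $(\pi,\pi)$ is accepted whenever $\pi$ is a zero run. ∎

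**Example 4.2.** In (a), let $d=2$, and let $\pi$ increment counter 1 and then decrement counter 2. Row 2 is not blocked, because it spends the unit left over from row 1. But row 3 adds $w_2=2$ and row 4 must subtract $w_1=3$, so the word is rejected.

Any improved lower bound for VASS transfers with $T=d+2$. For instance, the recent preprint [14] gives $\mathbf F_3$-hardness in dimension six, which yields $\mathbf F_3$-hardness of (a) and (b) for $T=8$.

### 4.4 Undecidability with Zero Tests

*Proof of Theorem 3.3.* A two-counter machine is a graph whose edges increment, decrement or test one of two counters. It is undecidable whether it has a run from $p$ to $q$ starting with both counters zero [8]. By adding a final phase that empties counter 1, we may assume that every path from $p$ to $q$ ends with a zero test of counter 1.

Extend $\mathcal D_1$ and $\mathcal D_2$ by a letter $?$ that tests their first counter for zero. For $\mathcal D_1$ this is a return letter. Put $T=2$. Let $h_i(z)$ be $+_1$, $-_1$ or $?$ if $z$ respectively increments, decrements or tests counter $i$. Otherwise let $h_i(z)$ be empty.

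On a layout of $(\pi,\pi)$, row 1 executes the operations on counter 1 and, unless it blocks, ends at zero. Row 2 then executes the operations on counter 2. So the extended $\mathcal D_1$ accepts precisely if $\pi$ is a run. Using $\mathcal B_2$ proves (a). For (b), use $\mathcal B_1$ and enforce $\pi_1=\pi_2$ with the second counter, as in Theorem 3.1(b). ∎

## 5. Decidability Results

We first move the clocks of the system into the specification.

**Lemma 5.1.** *Time-bounded inclusion in a timed automaton reduces in polynomial time to the case where $\mathcal A$ has no clocks. The reduction preserves the counter operations of $\mathcal A$ and the property that $\mathcal B$ has at most one clock.*

*Proof.* Use the edges of $\mathcal A$ as the new alphabet. Obtain $\mathcal A'$ by deleting all guards and resets and labelling each edge by itself.

Let $\mathcal B'$ be the union of the following automata. One is $\mathcal B$, which reads each edge as its original letter. In addition, for every clock $x$ of $\mathcal A$, a one-clock automaton follows the resets of $x$ and accepts if some constraint on $x$ is violated. The words in $L_T(\mathcal A')\setminus L(\mathcal B')$ are precisely the accepting runs of $\mathcal A$ on counterexamples. ∎

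From now on, $\mathcal A$ has no clocks.

### 5.1 Proof of the Upper Bounds in Theorem 3.1

Encode a word $w$ with timestamps below $T$ as follows. Sort its events by the fractional parts of their timestamps, breaking ties by position in $w$. Write an event with letter $a$ in row $i$ as $(a,i)$. Events with the same fractional part form a *group*. Put a separator between consecutive groups, always beginning with the possibly empty group for fractional part $0$.

The encodings form a regular language: there is at least one event, all groups but the first are non-empty, and row numbers do not decrease within a group.

**Lemma 5.2** (cf. [9]). *For a timed automaton $\mathcal B$ and a horizon $T$, one can construct a nondeterministic finite automaton of exponential size that accepts the encoding of $w$ if and only if $w\in L(\mathcal B)$.*

*Proof.* The automaton guesses the location of $\mathcal B$ at the start of each row, and an edge for each event. It checks that the edges in each row form a path, and that these paths concatenate to a path from an initial to an accepting location.

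It remains to check the guards. Regard all clocks as reset in row 1 at the start of the first group. For each clock $x$ and row $j$, the automaton guesses whether $x$ is reset in row $j$ and which reset is the last one there. It verifies these guesses while reading.

Consider an event in row $i$. If $x$ has already been reset in this row, its value is $0$ when the latest such reset is in the current group, and lies in $(0,1)$ otherwise.

If not, let $j<i$ be the greatest row with a reset of $x$, and consider the last reset in row $j$. The value of $x$

- equals $i-j$ if that reset was read in the current group;
- lies in $(i-j,\,i-j+1)$ if it was read in an earlier group;
- lies in $(i-j-1,\,i-j)$ if it has not been read yet.

This determines all guards and needs a constant number of bits per clock and row. ∎

Complementation gives a finite automaton $\mathcal F$ of doubly exponential size for the encodings of rejected words.

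Let $\mathcal A$ have dimension $d$. We build a VASS with $d$-tuples of counters $x_1,\dots,x_T$ and $y_2,\dots,y_T$. It runs one copy of $\mathcal A$ for each row, in three phases.

1. It guesses start locations $l_1,\dots,l_T$, with $l_1$ initial. For each $i\ge2$, it adds the same arbitrary vector to $x_i$ and $y_i$.
2. It guesses a word accepted by $\mathcal F$. On the letter $(a,i)$, copy $i$ takes an $a$-edge, using the counters $x_i$.
3. It checks that copy $i<T$ has reached $l_{i+1}$ and that copy $T$ accepts. It may then decrement corresponding components of $x_i$ and $y_{i+1}$ together, and components of $x_T$ freely.

All counters can be emptied precisely if each copy $i<T$ ends with the vector with which copy $i+1$ started. Hence a zero run exists if and only if $L_T(\mathcal A)\not\subseteq L(\mathcal B)$. The VASS has doubly exponential size and dimension $(2T-1)d$. Both upper bounds follow from [7]. ∎

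### 5.2 Proof of Theorem 3.2

PSPACE-hardness is inherited from universality of nondeterministic finite automata, and needs neither clocks nor counters. For the upper bound we use an untimed model.

A *$T$-pass machine* is a one-counter automaton with zero tests, but without clocks or input. Each transition may *read* or *write* one message from a finite set. Each transition also has a pass number in $\{1,\dots,T\}$, and these numbers do not decrease along paths.

A *computation* is a run from an initial to a final state, starting and ending with counter value zero, such that for every $i<T$
$$\text{word written in pass } i\ \sqsubseteq\ \text{word read in pass } i+1.$$
The counter value is carried over from each pass to the next.

**Lemma 5.3.** *Let $\mathcal A$ be a clock-free one-counter automaton and $\mathcal B$ a one-clock timed automaton. There is a $T$-pass machine that has a computation if and only if $L_T(\mathcal A)\not\subseteq L(\mathcal B)$. Its states and messages have polynomial length, and its transitions can be recognized in polynomial time. A computation of length $n$ yields a counterexample with at most $n$ events.*

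*Proof.* Each pass consists of *slots*. The machine opens a slot, performs zero or more simultaneous events, and closes the slot. At any moment, a slot of the current pass is thus *pending*, *open* or *closed*.

The intended timing is given by an *offset* for each slot. Offsets increase within a pass, any two differ by less than $1$, and the offsets of one pass recur in all later passes. An event in pass $i$ at offset $f$ has timestamp $i-1+f$.

A *token* $(l,j,f)$ is present if some run of $\mathcal B$ on the events so far ends in location $l$, with its clock last reset in pass $j$ at offset $f$. The start counts as a reset with $j=1$ and $f=0$. The token belongs to the slot with offset $f$, and its *type* is $(l,j)$. Let $K$ be the set of types.

For an event $a$ in pass $i$ and $\sigma\in\{-1,0,1\}$, define relations $N_\sigma$ and $R_\sigma$ on $K$. Consider an $a$-edge of $\mathcal B$ from $l$ to $l'$ whose guard holds at the value $i-j+\sigma/2$.

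- If the edge does not reset the clock, $N_\sigma$ relates $(l,j)$ to $(l',j)$.
- If it resets the clock, $R_\sigma$ relates $(l,j)$ to $(l',i)$.

Guards have integer constants. So these relations give exactly the successor types of a token, with $\sigma=-1,0,1$ when its slot is pending, open or closed, respectively. Successors under $N_\sigma$ stay in their slot. Successors under $R_\sigma$ belong to the open slot.

We write $XN$ for the image of a set $X$ under a relation $N$, and compose relations from left to right.

*The machine.* A state stores the pass number, a location of $\mathcal A$, sets $C,U,V\subseteq K$, relations $P,S\subseteq K\times K$, and a few flags. The sets $C$ and $U$ cover the types in the open slot and in the closed slots. The set $V$ contains all messages still to be read in this pass, each message being a subset of $K$. The relation $P$ describes the effect of the pass so far on pending tokens. The relation $S$ predicts the effect of the rest of the pass on tokens in closed slots.

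The steps are as follows.

- **Start a pass.** Set $C=U=\emptyset$ and $P=\mathrm{id}$. Guess $V$ and $S$.
- **Open a slot.** Read a message $G\subseteq V$, set $C:=GP$, and replace $V$ by any subset of itself.
- **Perform an event $a$.** Take an $a$-edge of $\mathcal A$, with its counter operation. Replace $S$ by any $S'$ with $S=N_1S'$. Simultaneously set
$$C:=CN_0\cup CR_0\cup UR_1\cup VPR_{-1},\qquad U:=UN_1,\qquad P:=PN_{-1}.$$
- **Close the slot.** Write the message $CS$. Then set $U:=U\cup C$ and $C:=\emptyset$.
- **End the pass.** This requires that no slot is open and $S=\mathrm{id}$.

Pass 1 must begin with a slot that reads $\{(l,1): l\text{ initial in }\mathcal B\}$. At the end of pass $T$, the machine checks that some event has occurred, that $\mathcal A$ is in an accepting location, and that no type in $U$ has an accepting location. It then empties the counter and stops.

*From a counterexample to a computation.* In every pass, use one slot for $0$ and one for each other fractional part occurring in the word. Each slot reads the set of types that its tokens have at the start of the pass. Choose $V$ as the union of the messages of the pending slots. Choose $S$ as the product of the relations $N_1$ over the remaining events of the pass.

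By induction on the steps, $C$, $U$ and $VP$ are exactly the sets of types in the open, closed and pending slots. A closed slot receives no new tokens. So the message it writes is exactly its set of types at the end of the pass, which it reads in the next pass. Since $\mathcal A$ accepts the word and $\mathcal B$ rejects it, the final checks succeed.

*From a computation to a counterexample.* Each slot reads one message and writes one. The subword conditions therefore give increasing injections from the slots of pass $i$ to those of pass $i+1$, under which written and read messages agree.

Give the slots of pass $T$ increasing offsets in $(-\frac12,\frac12)$ and pull them back along the injections. Choose them so that the first slot of pass 1 has offset $0$. The resulting timestamps are non-decreasing and lie in $[0,T)$, and $\mathcal A$ accepts the resulting word.

At every moment, a token of type $k$ satisfies the following invariant.

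- If its slot is pending and will read $G$, then $k\in GP$.
- If its slot is open, then $k\in C$.
- If its slot is closed and wrote $G$, then $k\in U$ and $\{k\}S\subseteq G$.

The invariant holds initially by the choice of the first message. Opening and closing a slot preserve it by definition.

Consider an event. Non-resetting successors satisfy the invariant by the updates of $P$, $C$ and $U$ and the equation $S=N_1S'$. Resetting successors are included in the new $C$. For a pending token this uses $G\subseteq V$, which holds because $V$ only shrinks during a pass.

At the end of a pass, $S=\mathrm{id}$, so the type of each token belongs to the message written by its slot. The slot with the same offset reads that message in the next pass, which starts with $P=\mathrm{id}$. So the invariant carries over.

At the end, all tokens have their types in $U$. Hence $\mathcal B$ rejects the word. ∎

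The next lemma is where a single counter and insertion errors are both essential.

**Lemma 5.4.** *If a $T$-pass machine with state set $Q$ has a computation, it has one of length at most $(2|Q|)^{O(T^2)}$.*

*Proof.* Let $\rho$ be a shortest computation. Arrange its transitions in a *table* with $T$ rows and blank entries allowed, as follows. Row $i$ lists pass $i$ in order. Directly below each transition that writes in a row $i<T$ stands a transition that reads the same message.

Such a table is built row by row. Put the readers selected by a subword embedding below their writers. Give every other transition a new column at a position that respects the order of its pass.

A transition is *linked to* the transition directly above it if the latter writes. Distinct transitions are linked to distinct transitions. We use the following observation.

> (∗) Deleting a set $D$ of transitions preserves the subword conditions, provided that every transition to which a member of $D$ is linked also belongs to $D$.

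Indeed, every remaining writer keeps its reader. A reader that loses its writer becomes an insertion.

Put
$$n=|Q|^T,\quad W=n(2nT+1),\quad m=WT,\quad H=2m^2,\quad \kappa=m(m+1)(H+1).$$
A *hill* is a factor of $\rho$ that starts and ends with counter value $H$ and never goes below $H$. It contains no zero test, and it may span several passes. A transition of a factor is *anchored* if it is linked to a transition that precedes the factor.

**Claim.** *A hill with $r$ anchored transitions has length at most $\kappa(r+1)$.*

Restrict the table to the hill and discard blank rows and columns. Each remaining row is a path of the machine. Label each column boundary by the tuple of states that these paths have reached there. There are at most $n$ labels.

A *loop* is a non-empty interval of columns with equal labels at its two ends. The *effect* of an interval is the sum of all counter updates in it, over all rows. Deleting disjoint loops leaves each row a path with the same endpoints.

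Divide the columns into *windows* of $W$ consecutive columns and a shorter remainder. Each of these pieces has at most $m$ transitions. A window is *free* if it has no anchored transition.

No non-empty family of at most $2m$ disjoint loops inside free windows has total effect zero. To see this, suppose we delete such a family. At most $2m^2=H$ transitions disappear, so the counter stays non-negative in the hill. Outside the hill, its values are unchanged. The deleted transitions are not anchored and form whole columns of the restricted table, so (∗) applies. We would obtain a shorter computation.

In particular, no free window contains a loop of effect zero.

Next, suppose that $2m^2$ free windows contain a positive loop and $2m^2$ free windows contain a negative loop. Select $m^2$ positive and $m^2$ negative loops, all in different free windows. Some $m$ of the positive ones have the same effect $\alpha$, and some $m$ of the negative ones have the same effect $-\beta$, where $1\le\alpha,\beta\le m$. Taking $\beta$ of the former and $\alpha$ of the latter gives a family of the kind just excluded.

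So for one of the two signs, fewer than $H$ free windows contain a loop of that sign. The rest of the argument is symmetric in the signs, so assume this holds for negative loops. Call a window *good* if all its loops are positive. At most $r+H$ windows are not good.

We show that a good window has effect at least $1$. First, every interval in it has effect at least $-nT$. Start at the left end of the interval, jump to its last boundary with the same label, advance one column, and repeat. This splits the interval into loops and at most $n$ single columns, and a column has effect at least $-T$.

Second, some label occurs at least $2nT+2$ times among the $W+1$ boundaries of the window. The window thus consists of a prefix, $2nT+1$ consecutive loops, and a suffix. Its effect is at least $-nT+(2nT+1)-nT=1$.

The other windows and the remainder each have effect at least $-m$, and the whole hill has effect zero. Hence there are at most $m(r+H+1)$ good windows, and at most $(m+1)(r+H+1)$ pieces in total. The length of the hill is at most $m(m+1)(r+H+1)\le\kappa(r+1)$. This proves the claim.

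Now number the positions of $\rho$ from $0$ to $|\rho|$. A position is *low* if its counter value is at most $H$. The factor between two consecutive low positions is a single transition or a hill, so the bound of the claim applies to it.

Let $a_0=0$, and let $a_i$ be the first low position at or after the end of pass $i$. Then $a_T=|\rho|$. Suppose that $a_i>a:=a_{i-1}$, and let $a'$ be the last low position before $a_i$.

The factor from $a$ to $a'$ lies in pass $i$. Its transitions can only be linked to pass $i-1$, so at most $a$ of them are linked to anything. Between two positions of this factor with the same state and counter value there must be such a linked transition. Otherwise (∗) would allow us to delete the part between them.

The factor therefore has at most $|Q|(H+1)(a+1)$ low positions. Summing the bound of the claim over its pieces gives
$$a'-a\le\kappa\bigl(a+|Q|(H+1)(a+1)\bigr).$$
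The piece from $a'$ to $a_i$ has at most $a'$ anchored transitions, so
$$a_i-a'\le\kappa(a'+1).$$
Since $nT\le(2|Q|)^T$, these inequalities give $a_i+1\le(2|Q|)^{O(T)}(a_{i-1}+1)$. Applying this $T$ times proves the lemma. ∎

We can now finish the proof of Theorem 3.2. By Lemmas 5.1, 5.3 and 5.4, inclusion fails if and only if the machine has a computation of at most exponential length. This gives the bound on counterexamples. It also shows that counter values need only polynomially many bits.

To find such a computation, guess the configuration at the start of each pass. Then guess the table column by column, keeping one current configuration for each row. In each column, check the transitions and check that every writer in a row $i<T$ has its reader below it. Finally, check that the first row starts in an initial configuration, that each row ends where the next starts, and that the last row ends in a final configuration.

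This takes nondeterministic polynomial space. Savitch's theorem completes the proof. ∎

### 5.3 Model Checking for MTL

MTL formulas are built from letters by Boolean connectives and operators $\mathsf U_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The formula $\psi_1\mathsf U_I\psi_2$ holds at position $i$ if $\psi_2$ holds at some $j>i$ with $t_j-t_i\in I$, and $\psi_1$ holds strictly between $i$ and $j$. Time-bounded model checking asks whether every word in $L_T(\mathcal A)$ satisfies $\varphi$ at its first position.

*Proof of Corollary 3.4.* Annotate each event with a set of subformulas of $\varphi$, and let $\mathcal A$ ignore the annotations. Let $\mathcal B$ accept if the first annotation contains $\varphi$, or if the annotation of some subformula disagrees with the current letter or with the annotations of its operands.

For an until formula, $\mathcal B$ guesses the position, resets its clock, and deterministically evaluates the operator on the later annotations. So $\mathcal B$ has one clock and $O(|\varphi|)$ locations. By induction on subformulas, the only consistent annotation is the true one. Hence inclusion holds precisely if every word in $L_T(\mathcal A)$ satisfies $\varphi$.

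Theorem 3.1 gives the Ackermann upper bound. For PSPACE, note that the new alphabet is exponential, but its letters have polynomial length, and the edges for a given letter can be listed in polynomial time. This suffices for Section 5.2, which handles one letter at a time.

For hardness, use the reduction for Theorem 3.1(b), and let the net check condition (2) in its finite control. Let $\psi_z$ say that a block for $z$ starts at the current position. With $\Diamond_I\psi=\mathtt{true}\,\mathsf U_I\,\psi$, let $\psi$ require at every position that
$$\neg\Diamond_{[0,0]}\mathtt{true}\ \wedge\ \bigl((\#\wedge\Diamond\#)\to(\neg\#)\,\mathsf U_{[1,1]}\,\#\bigr)\ \wedge\ \bigwedge_z\bigl((\psi_z\wedge\Diamond\#)\to\Diamond_{[1,1]}\psi_z\bigr).$$
A word with timestamps below $T$ that satisfies (2) is a model of $\psi$ precisely if it becomes a layout when shifted to start at time $0$. So model checking $\neg\psi$ fails if and only if the VASS has a zero run. ∎

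The energy problem of [11] asks for a word that is accepted by a timed one-counter net and satisfies a given MTL formula. Its time-bounded version is therefore in PSPACE as well.

## 6. The Universality Problem

*Proof of Theorem 3.5.* **(a)** In a visibly one-counter automaton $\mathcal B$, all runs on a given prefix have the same counter value. Annotate each return letter with a bit saying whether this value is zero before the letter is read. A clock-free one-counter automaton $\mathcal A$ accepts exactly the correctly annotated words.

Obtain a one-clock timed automaton $\mathcal B'$ from $\mathcal B$ by removing the counter. Its former test edges read the annotation "zero", and its former decrement edges read "non-zero". Then $\mathcal B$ is universal below $T$ if and only if $L_T(\mathcal A)\subseteq L(\mathcal B')$, so Theorem 3.2 applies. Hardness again comes from finite automata.

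**(b)** Apply Section 4.2 to a two-counter machine, with $T=2$ and all $h_i(z)$ empty. A path fails to be a run precisely if it has a prefix $z_1\cdots z_k$ such that, for some counter $c$, one of the following holds:

- the prefix has more decrements than increments of $c$;
- the prefix has more increments than decrements of $c$, and $z_k$ tests $c$.

We build a one-clock timed one-counter net $\mathcal N$ that detects this on exact layouts. It guesses $c$ and one of the two cases. Call the operation on $c$ that is claimed to be more frequent *major*, and the opposite operation *minor*. At each $\bullet$, the net guesses the edge of the block and then verifies it against the following letters $\circ$.

In row 1, the net guesses $k$ and resets its clock at the $k$-th $\bullet$. In the second case, it checks that $z_k$ tests $c$. It increments its counter for each major operation among the first $k$ blocks.

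The net decrements once at the second $\#$. In row 2, it decrements for each minor operation, up to and including the block that starts at clock value $1$. Once that block is verified, it accepts every continuation.

In an exact layout, the block starting at clock value $1$ is the $k$-th block of row 2. So the counter stays non-negative precisely if the major operations outnumber the minor ones in $z_1\cdots z_k$. Thus $\mathcal N$ accepts an exact layout of $(\pi,\pi)$ if and only if $\pi$ is not a run.

The union of $\mathcal N$ and $\mathcal B_2$ is a two-clock timed one-counter net. It accepts all words with timestamps below $2$ if and only if the machine has no run from $p$ to $q$. ∎

The horizon in Theorems 3.3(a) and 3.5(b) is the least possible. Below time $1$, a guard can only tell which clocks are zero. This information can be kept in the finite control, using one clock that is reset at every event. For $T=1$, the two problems are therefore decidable, by Theorem 3.2 above and by [11, Theorem 3.2], respectively.

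## 7. Conclusion and Open Problems

The undecidability results of [11] depend on unbounded time. Under a horizon given in unary, one counter can be checked against a one-clock specification in polynomial space. For nets, one more counter or one more specification clock raises the complexity to that of VASS reachability. The decidability result of [11] cannot be extended to a second clock, even within two time units.

We have not determined the exact complexity of Theorem 3.1(a) for each fixed horizon $T\ge3$. Up to elementary reductions, it lies between VASS reachability in dimensions $T-2$ and $2T-1$. For a horizon given in binary, Theorem 3.2 yields an EXPSPACE upper bound, for which we have not proved a matching lower bound.
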